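# Network-Optimal Dynamic Regret and Constraint Violation for Distributed Bandit Convex Optimization with One-Point Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed bandit convex optimization with time-varying constraints, where each of $n$ agents evaluates its local loss and constraint functions at one point per iteration. Let $T$ be the horizon, $P$ a budget on the path-length of the benchmark, $D$ the time needed to cross the time-varying directed graph, and $\zeta\le1$ a bound on the dispersion of the local losses. An algorithm is proposed under which every agent has expected dynamic regret $\tilde{\mathcal O}\big(\sqrt{DT(1+P)}+(\zeta^2P/n)^{1/3}T^{2/3}\big)$ and expected cumulative constraint violation $\tilde{\mathcal O}(\sqrt n\,D(1+P))$. The cost of one-point sampling therefore decreases with the number of agents, does not grow with the delay, and disappears when four or more agents share the same loss. For arbitrary local losses, lower bounds show that both rates are optimal for the worst agent in $T$, $P$, $n$ and $D$, up to factors polynomial in the dimension and $\log T$. A horizon-free version lowers every exponent in the main theorem of Zhang et al. (2025). The algorithm is not claimed to be computationally efficient.

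## I. Introduction

In bandit convex optimization (BCO), a decision maker repeatedly picks $x_t$ from a convex set $\mathbb X\subset\mathbb R^p$ and learns only the value $l_t(x_t)$ of an unknown convex loss. Its regret against a benchmark $y_1,\dots,y_T$ is $\sum_t(l_t(x_t)-l_t(y_t))$. The regret is called static if the benchmark is constant and dynamic otherwise. Dynamic bounds are expressed through the path-length $P_T=\sum_{t<T}\|y_{t+1}-y_t\|$.

One-point gradient estimates give $\mathcal O(T^{3/4})$ static regret [2], and more elaborate methods reach $\tilde{\mathcal O}(\sqrt T)$ [3], [4]. Given a bound $P\ge P_T$, the authors of [5] obtain $\tilde{\mathcal O}(\sqrt T+P^{1/3}T^{2/3})$ dynamic regret with an algorithm that does not run in polynomial time. With full information, the optimal rate is $\sqrt{T(1+P)}$ [6].

When constraints $c_t(x)\le0$ are also revealed online, performance is further measured by the cumulative constraint violation (CCV) $\sum_t\|[c_t(x_t)]_+\|$. With gradient feedback, the authors of [7] achieve $\mathcal O(\sqrt T)$ static regret and $\tilde{\mathcal O}(\sqrt T)$ CCV. With full information, smaller CCV is obtained in [8] at the expense of regret, and in [9] in dimension two. With one-point feedback on both functions, the authors of [10] bound static regret and CCV by $\tilde{\mathcal O}(T^{3/4})$.

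Distributed versions of the problem are treated in [11]–[13]. The closest work is that of Zhang et al. [1], where each agent samples both local functions at one point. Their Theorem 1 gives network regret and network CCV
$$
\mathcal O\big(T^{\max\{g_1,\,1-g_1+2g_2+2g_3,\,1+g_2-g_3\}}+T^{g_1}P_T\big)\quad\text{and}\quad\mathcal O(T^{1-g_2/2}),\tag{1}
$$
for $g_1\in(0,1)$, $g_2\in(0,g_1/4)$ and $g_3\in(g_2,(g_1-2g_2)/2)$. The regret exponent always exceeds $3/4$, the CCV exponent always exceeds $7/8$, and the constants grow with the network.

This leaves open what the best rates are, and whether a network can learn faster than a single agent. The contributions are as follows.

- Under the assumptions of [1], every agent achieves dynamic regret $\tilde{\mathcal O}(\sqrt{DT(1+P)}+(P/n)^{1/3}T^{2/3})$ and CCV $\tilde{\mathcal O}(\sqrt nD(1+P))$. The benchmark need only satisfy the current constraint at each iteration. The bandit term has a linear speedup: per iteration it depends only on the total number $nT$ of samples and on $P$.
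- If the local losses have dispersion $\zeta$ and $n\ge4$, the bandit term is multiplied by $\zeta^{2/3}$. For identical losses, one-point sampling thus attains the full-information dependence on $T$ and $P$, which is impossible for a single agent.
- Lower bounds show that, for arbitrary local losses, the dependence on $T$, $P$, $n$ and $D$ cannot be improved beyond logarithms.

**TABLE I.** Comparison with related studies.

| Reference | Problem type | Feedback | Regret | CCV |
|---|---|---|---|---|
| [5] | Centralized, unconstrained | One-point | $\tilde{\mathcal O}(\sqrt T+P^{1/3}T^{2/3})$ | n/a |
| [8] | Centralized, static | Full | $\tilde{\mathcal O}(\sqrt T+T^\beta)$ | $\tilde{\mathcal O}(T^{1-\beta})$ |
| [10] | Centralized, static | One-point | $\tilde{\mathcal O}(T^{3/4})$ | $\tilde{\mathcal O}(T^{3/4})$ |
| [12] | Distributed, static | Two-point | $\mathcal O(T^{\max\{g,1-g\}})$ | $\mathcal O(T^{1-g/2})$ |
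| [1] | Distributed, dynamic | One-point | See (1) | See (1) |
| This paper | Distributed, dynamic | One-point | $\tilde{\mathcal O}(\sqrt{DT(1+P)}+(\zeta^2P/n)^{1/3}T^{2/3})$ | $\tilde{\mathcal O}(\sqrt nD(1+P))$ |

Section II states the problem, Section III gives the algorithm and the bounds, and Section IV concludes. The proofs are in the Appendix.

**Notations:** $[n]=\{1,\dots,n\}$, $\mathbb B^p$ is the Euclidean unit ball, and $[\cdot]_+$ is the componentwise positive part. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The symbol $\tilde{\mathcal O}$ hides only factors polynomial in $p$ and $\log T$.

## II. Problem Formulation

At iteration $t$, the agents first exchange messages along a directed graph $\mathcal G_t=([n],\mathcal E_t)$. Agent $i$ then selects $x_{i,t}\in\mathbb X$ and observes only $l_{i,t}(x_{i,t})\in\mathbb R$ and $c_{i,t}(x_{i,t})\in\mathbb R^{m_i}$. The functions are arbitrary but fixed in advance. The global functions are $l_t=\frac1n\sum_il_{i,t}$ and $c_t=\mathrm{col}(c_{1,t},\dots,c_{n,t})$.

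Let $\mathcal X_T$ be the set of benchmarks $y_{[T]}\in\mathbb X^T$ with $c_t(y_t)\le0$ for all $t$. For each agent, define
$$
\mathrm{Reg}_i(y_{[T]})=\sum_{t=1}^T\big(l_t(x_{i,t})-l_t(y_t)\big),\qquad \mathrm{CCV}_i=\sum_{t=1}^T\|[c_t(x_{i,t})]_+\|.
$$
The network regret and network CCV of [1] are the averages of these quantities over $i$. Upper bounds for every agent therefore apply to them.

**Assumption 1.** The set $\mathbb X\subseteq\frac12\mathbb B^p$ is compact and convex with nonempty interior. Each $l_{i,t}$ and each component of $c_{i,t}$ is convex. The maps $l_{i,t}$ and $c_{i,t}$ are $1$-Lipschitz, with $|l_{i,t}|\le1$ and $\|c_{i,t}\|\le1$.

The bounded Lipschitz setting of [1] reduces to this one by rescaling.

**Assumption 2.** The agents know $n$, their own indices, and an integer $D\ge1$ with the following property. A packet held by one agent at the start of any iteration, and forwarded by all its holders, reaches every agent within $D$ iterations.

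In [1], the union of any $B$ consecutive graphs is strongly connected. A packet then gains a new holder every $B$ iterations until all agents hold it, so $D=\max\{1,(n-1)B\}$ is valid. No mixing matrices are needed here.

**Assumption 3.** A number $\zeta\in[0,1]$ is known such that $\frac1n\sum_i(l_{i,t}(x)-l_t(x))^2\le\zeta^2$ for all $x$ and $t$. If $n\le3$, we take $\zeta=1$.

This is no restriction, since $\zeta=1$ is always valid under Assumption 1.

## III. Proposed Distributed Algorithm and Performance Analysis

### A. Proposed Distributed Algorithm

The agents split at random into four classes, and each class plays one of four common points. The class averages are noisy values of the global loss at these points. We first describe a learner that uses four noisy loss values and one exact constraint value per step, and then its network implementation.

Given $T$ and a budget $P\ge0$, set
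$$
N=\Big\lceil\frac{T}{2(D+1)}\Big\rceil,\qquad \bar P=\max\{2P,1/N\},\qquad \varsigma^2=\frac{9\zeta^2}{nD}.
$$
If $1+\bar P>N$, the agents simply play a fixed point. Otherwise, with a sufficiently large absolute constant $C_0$, set
$$
\begin{gathered}
\lambda=2p+4\log N,\quad \kappa=2p^{3/2},\quad \sigma=\frac1{32\kappa},\quad \gamma=\frac1{C_0p^{11}\lambda^2},\quad \rho=\min\{1,\bar P\},\quad \Lambda=\frac{\sqrt p\,\lambda}{\rho},\\
\epsilon=\max\Big\{\Big(\frac{1+\bar P}{N}\Big)^{1/2},\Big(\frac{\varsigma^2\bar P}{N}\Big)^{1/3}\Big\},\quad \eta_0=\frac{\gamma(1+\bar P)}{\epsilon N},\quad \Xi=3p\lambda(1+\bar P),\quad Q=\frac{24\,\Xi}{\gamma}.
\end{gathered}\tag{2}
$$

*Sampling.* The state of the learner is a continuous, possibly nonconvex, function $W:\mathbb X\to\mathbb R$. Write $W^*(\theta)=\max_{x\in\mathbb X}\{\langle\theta,x\rangle-W(x)\}$. Let $\xi\in\mathbb R^p$ have density proportional to $e^{-\|\xi\|}$, and define
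$$
\mathcal V(W)=\max_{G\text{ invertible}}\Big\{\log|\det(\rho G)|-\frac{\rho^2}2\|G\|_F^2-\mathbf E\,W^*(G\xi)\Big\}.\tag{3}
$$
Let $G$ be the symmetric positive definite maximizer, and put
$$
Y=\nabla W^*(G\xi)\in\mathbb X,\qquad \mu=\mathbf EY,\qquad \omega(a)=\mathbf E|\langle a,Y-\mu\rangle|.
$$
By Lemma 1, $G$ is well defined and $\omega$ is a norm. John's theorem [22] states that a symmetric convex body lies within $\sqrt p$ times its inscribed ellipsoid of maximal volume. Applied to the body with support function $\omega$, it gives a symmetric positive definite $M$ with
$$
\|Ma\|\le\omega(a)\le\sqrt p\,\|Ma\|\qquad\text{for all }a.\tag{4}
$$
Let $e_1,\dots,e_p$ be an orthonormal eigenbasis of $M$, chosen by a fixed measurable rule, with eigenvalues $s_1,\dots,s_p$. Draw $V$ uniformly from $\mathbb B^p$ and $\iota$ uniformly from $[p]$. The four points are
$$
X^1=\mu+\sigma MV,\quad X^2=\mu-\sigma MV,\quad X^3=\mu,\quad X^4=\mu+\sigma M(V-2\langle e_\iota,V\rangle e_\iota).\tag{5}
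$$

*Estimators.* Let $\psi(u)=u/(1+\|u\|)$ and $q(v)=\frac{p+2}2(1-\|v\|^2)$. For a resolution $\tau>0$, define
$$
\begin{gathered}
A_\tau=(M+\tau I)^{-1},\qquad u_\tau(y)=A_\tau(y-\mu),\qquad \Gamma_\tau=\mathbf E\big[u_\tau(Y)\psi(u_\tau(Y))^\top\big]+\tau^2A_\tau^2,\\
b_\tau(y)=\frac1{8\kappa}MA_\tau\Gamma_\tau^{-1}\big(\psi(u_\tau(y))-\mathbf E\psi(u_\tau(Y))\big).
\end{gathered}
$$
The kernel $\mathcal K_\tau=\mathcal K^{\rm o}_\tau+\mathcal K^{\rm e}_\tau$ has an odd part and an even part in $v$:
$$
\mathcal K^{\rm o}_\tau(v,y)=\frac{p+2}\sigma\langle v,u_\tau(y)\rangle,\qquad
\mathcal K^{\rm e}_\tau(v,y)=\frac1\sigma u_\tau(y)^\top\big((p+2)vv^\top-q(v)I\big)b_\tau(y).
$$
Given unbiased estimates $F^a$ of the values $f(X^a)$ of a loss $f$, set
$$
\hat f(y)=\frac{F^1+F^2-2F^3}2\,\mathcal K^{\rm e}_\epsilon(V,y)+\frac{p(p+2)}{2\sigma}(F^1-F^4)\langle e_\iota,V\rangle\langle e_\iota,u_\epsilon(y)\rangle-\frac32\epsilon\|u_\epsilon(y)\|.\tag{6}
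$$
Given the exact value $h(X^1)$ of a violation function $h\ge0$, set
$$
\hat h(y)=\int_0^{h(X^1)}\mathcal K_{\tau(z)}(V,y)\,dz-\frac32q(V)\,\tau_*\|u_{\tau_*}(y)\|,\tag{7}
$$
where $\tau(z)=(z+1/N)/(16\kappa)$ and $\tau_*=\tau(h(X^1))$.

**Algorithm 1 (Learner).** Start with $W=0$ and $\eta=\eta_0$. At each step:

1. Form the points (5), and receive $F^1,\dots,F^4$ and $h(X^1)$.
2. Replace $W$ by
$$
W^+(y)=\min_{z\in\mathbb X}\big\{W(z)+\eta\hat f(z)+\gamma\hat h(z)+\Lambda\|y-z\|\big\}.\tag{8}
$$
3. If the values $h(X^1)$ received since the last reset sum to at least $Q$, reset $W$ to $0$ and halve $\eta$.

**Algorithm 2 (Distributed implementation with one-point sampling).** Divide time into blocks $0,1,\dots,2N$ of $D+1$ iterations each. Every agent keeps two copies of Algorithm 1, one for odd blocks and one for even blocks. In block $0$, all agents play a fixed point. For each block $k\ge1$:

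1. During block $k-1$, agent $1$ floods independent draws of $V$, $\iota$, a uniformly random iteration $t_k$ of block $k$, and a labelling $[n]\to\{1,2,3,4\}$ for each other iteration of that block.
   - If $n\ge4$, each labelling is uniform among those with fixed class sizes $n_a\ge\lfloor n/4\rfloor$.
   - If $n\le3$, all agents get the same uniformly random label, and $n_a=n/4$.
2. Every agent computes the points (5) from the copy with the parity of $k$. At iteration $t_k$ all agents play $X^1$. At the other iterations an agent with label $a$ plays $X^a$.
3. During block $k+1$, agent $i$ floods $\|[c_{i,t_k}(X^1)]_+\|$ and the four sums $S_i^a$ of the losses it observed while holding label $a$.
4. At the end of block $k+1$, every agent updates that copy with
$$
F^a=\frac1{Dn_a}\sum_{i=1}^nS_i^a,\qquad h(X^1)=\frac{\|[c_{t_k}(X^1)]_+\|}{\sqrt n}.
$$

By Assumption 2, every packet arrives in time, so all agents hold identical copies.

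### B. Network Regret and CCV

The main result bounds both metrics for every agent.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and run Algorithm 2 with horizon $T$ and budget $P\ge0$. Let $y_{[T]}\in\mathcal X_T$ satisfy $P_T\le P$. Then, for all $i\in[n]$,*
$$
\mathbf E[\mathrm{Reg}_i(y_{[T]})]\le Cp^{12}(p+\log T)^3\Big(\sqrt{DT(1+P)}+\Big(\frac{\zeta^2P}n\Big)^{1/3}T^{2/3}\Big),\tag{9}
$$
$$
\mathbf E[\mathrm{CCV}_i]\le Cp^{12}(p+\log T)^4\sqrt n\,D(1+P).\tag{10}
$$

See Appendix B for the proof.

**Remark 1.** Even without constraints, handling the delay by interleaving $D$ copies of the algorithm in [5] gives a term of order $(DP)^{1/3}T^{2/3}$. The corresponding term in (9) is smaller by the factor $(nD/\zeta^2)^{1/3}$. It is dominated by $\sqrt{DT(1+P)}$ whenever $\zeta^4T\le n^2D^3P$. Theorem 1 does not require a point that satisfies all the constraints at once.

**Remark 2.** Several ingredients come from earlier work.

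- The point $Y$ is a perturbed leader [15]. Its stability under nonconvex Lipschitz losses is studied in [16], and state-dependent perturbations are used for linear bandits in [17].
- The update (8) is a work-function recursion, and $\mu$ is a variant of the functional Steiner point [18].
- The estimators build on the divergence-theorem argument of [2], the kernels of [3], and multi-point differences [14].
- Raising the relative weight of the constraints exponentially in the accumulated violation follows [7].
- Interleaving and blocking are standard ways to handle delay [19], [20].

The speedup rests on a further observation. Apart from sampling noise, the only part of (6) that is steep in narrow directions is proportional to a second difference of $f$. Its cost is paid by a surplus in Lemma 4. What remains is the variance $\varsigma^2$, which the network reduces by the factor $nD$.

Like the algorithm in [1], Algorithm 2 can be run without knowing $T$.

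**Corollary 1.** *Suppose that Assumptions 1–3 hold, and fix $g\in[0,1)$. For $s=0,1,\dots$, restart Algorithm 2 at iteration $2^s$ with horizon $2^s$ and budget $2^{(s+1)g}$. Then, for all $T$, $i$ and $y_{[T]}\in\mathcal X_T$,*
$$
\mathbf E[\mathrm{Reg}_i(y_{[T]})]\le\tilde{\mathcal O}\big(\sqrt D\,T^{(1+g)/2}+(\zeta^2/n)^{1/3}T^{(2+g)/3}\big)+T^{1-g}P_T .
$$
*The last term can be dropped if $P_t\le t^g$ for all $t\le T$. If some benchmark in $\mathcal X_T$ has this property, for instance a constant one, then $\mathbf E[\mathrm{CCV}_i]=\tilde{\mathcal O}(\sqrt nDT^g)$. With budget $0$ in every stage and a constant benchmark in $\mathcal X_T$, the two bounds become $\tilde{\mathcal O}(\sqrt{DT})$ and $\tilde{\mathcal O}(\sqrt nD)$.*

See Appendix C for the proof.

**Remark 3.** Fix the network and any admissible $g_1,g_2,g_3$ in (1). Averaging the last two entries of the maximum with weights $1/3$ and $2/3$ shows that the maximum is at least $1-g_1/3+4g_2/3$. Corollary 1 with $g=1-g_1+g_2$ gives regret and CCV
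$$
\tilde{\mathcal O}(T^{1-g_1/3+g_2/3})+T^{g_1-g_2}P_T\qquad\text{and}\qquad\tilde{\mathcal O}(T^{1-g_1+g_2}).
$$
The CCV bound here uses a constant feasible benchmark, as does the proof in [1]. Since $g_2<g_1/4$, all three exponents are strictly smaller than those in (1). The same comparison applies to [1, Theorem 2], which assumes strong convexity.

### C. Lower Bounds

**Theorem 2.** *Let $n\ge2$, $\zeta\in[0,1]$, $P\ge0$, $2D(1+P)\le T$ and $\mathbb X=[-\frac12,\frac12]$. Let $\mathcal G_t$ be complete when $D$ divides $t-1$ and have no edges otherwise. For every algorithm, the following hold within the instances satisfying Assumption 1 with dispersion at most $\zeta$.*

*(a) There are an instance without constraints and a benchmark with $P_T\le P$ such that*
$$
\mathbf E[\mathrm{Reg}_1]\ge c\Big(\sqrt{T(1+P)}+\zeta\sqrt{DT(1+P)}+(\zeta^2P/n)^{1/3}T^{2/3}\Big).
$$
*Without the middle term, the bound also holds for the network regret, and for $n=1$.*

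*(b) There are an instance with a point satisfying all constraints and a benchmark in $\mathcal X_T$ with $P_T\le P$ such that*
$$
\mathbf E[\mathrm{Reg}_1]\ge T/24\qquad\text{or}\qquad \mathbf E[\mathrm{CCV}_1]\ge c\sqrt n\,D(1+P).
$$

See Appendix D for the proof.

**Remark 4.** For $\zeta=1$, which is the class considered in [1], Theorems 1 and 2 match in $T$, $P$, $n$ and $D$. For bounded $D$ and $n\ge4$, they also match in $\zeta$. A gap remains in the delay term when $\zeta$ is small and $D$ is large. The lower bounds involving $D$ concern the worst agent.

**Remark 5.** The sharper rates come at a price relative to [1]. Algorithm 2 needs exact integration and nonconvex minimization over $\mathbb X$. It uses $n$ and $D$, and its messages contain $\mathcal O(p+nD)$ numbers. Its dependence on $p$ is large and has not been optimized.

## IV. Conclusions

This paper determined the dynamic regret and CCV that every agent can guarantee with one-point sampling under arbitrary local losses, up to factors polynomial in $p$ and $\log T$. Communication delay and bandit feedback contribute separate terms to the regret, and the latter shrinks with the size and homogeneity of the network. Finding an efficient algorithm with these rates, and closing the gap in Remark 4, remain open.

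## Appendix

### A. Useful Lemmas

Throughout, $1/N\le\bar P\le N-1$. The variable $\|\xi\|$ has the Gamma$(p,1)$ law, so $\mathbf E\|\xi\|=p$ and $\mathbf Ee^{\|\xi\|/2}=2^p$. Since $[z]_+\le e^{z/2}$ and $\sqrt p\le(e/2)^p$,
$$
\mathbf E[\|\xi\|-\lambda]_+\le2^pe^{-\lambda/2}\le\frac1{\sqrt p\,N^2}.\tag{11}
$$
The function $W^*$ is convex and Lipschitz. It is differentiable almost everywhere, and its gradient is then the maximizer in its definition.

**Lemma 1.** *For every continuous $W$:*

*(a) Problem (3) has a unique symmetric positive definite maximizer $G$. Moreover, $\mathcal V(W)\le\min W$ and $\mathcal V(0)\ge-p\lambda$.*

*(b) The function $\omega$ is a norm, $s_j\le1$ for all $j$, and $\mu+\sigma M\mathbb B^p$ lies in the interior of $\mathbb X$.*

*(c) $\|G\|\le\sqrt p/\rho$, and $\|G^{-1}a\|\le\lambda(\omega(a)+\rho\|a\|)$ for all $a$.*

**Proof.** (a) Jensen's inequality gives $\mathbf EW^*(G\xi)\ge W^*(0)=-\min W$. The first two terms in (3) equal $\sum_j(\log z_j-z_j^2/2)$, where the $z_j$ are the singular values of $\rho G$. This sum is negative, and it tends to $-\infty$ if some $z_j$ tends to $0$ or $\infty$. Hence the maximum is attained and is at most $\min W$.

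The objective is invariant under $G\mapsto GO$ for orthogonal $O$, and it is strictly concave on positive definite matrices. So exactly one maximizer is symmetric positive definite. Taking $G=I$ gives $\mathcal V(0)\ge p\log\rho-p/2-p/2\ge-p\lambda$.

(b) Suppose that $\omega(a)=0$ with $a\ne0$. Then $\langle a,\nabla W^*\rangle$ is constant almost everywhere, so $z\mapsto W^*(za)$ is affine. Its slopes at $+\infty$ and $-\infty$ are $\max_{\mathbb X}\langle a,x\rangle$ and $\min_{\mathbb X}\langle a,x\rangle$. These differ because $\mathbb X$ has interior, a contradiction.

Since $\mathbb X$ has diameter at most $1$, (4) gives $s_j\le\omega(e_j)\le1$. Also
$$
\|Ma\|\le\omega(a)=2\mathbf E[\langle a,Y-\mu\rangle]_+\le2\max_{x\in\mathbb X}\langle a,x-\mu\rangle .
$$
Thus $\mu+\frac12M\mathbb B^p\subseteq\mathbb X$, and $\sigma<\frac12$ gives the claim.

(c) By dominated convergence, the first-order condition in (3) is
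$$
G^{-1}=\rho^2G+\mathbf E[\xi Y^\top].
$$
Multiplying by $G$ and taking traces gives $p=\rho^2\|G\|_F^2+\mathbf E\langle Y,G\xi\rangle$. By convexity, the last term is at least $\mathbf EW^*(G\xi)-W^*(0)\ge0$. This bounds $\|G\|$.

As $\mathbf E\xi=0$, we have $G^{-1}a=\rho^2Ga+\mathbf E[\xi\langle a,Y-\mu\rangle]$. Using $\|\xi\|\le\lambda+[\|\xi\|-\lambda]_+$ and (11), we obtain
$$
\|G^{-1}a\|\le\sqrt p\rho\|a\|+\lambda\omega(a)+\rho\|a\|.
$$
Finally, $\sqrt p+1\le\lambda$. ∎

The next lemma measures how the potential responds to an update.

**Lemma 2.** *Suppose that $|\ell(y)-\ell(y')|\le\sum_jc_j|\langle e_j,y-y'\rangle|$ on $\mathbb X$, where $c_j\ge0$ and $\lambda p^{3/2}c_j(s_j+\rho)\le1$ for all $j$. Let $W^+(y)=\min_{z\in\mathbb X}\{W(z)+\ell(z)+\Lambda\|y-z\|\}$. Then*
$$
\mathcal V(W^+)\ge\mathcal V(W)+\mathbf E\ell(Y)-3\lambda p^3\sum_{j=1}^pc_j^2s_j(s_j+\rho)-\frac1N .
$$

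**Proof.** Put $a_j=pc_je_j$ and $\theta=G\xi$. For $x\in\mathbb X$ we have $-\ell(x)\le-\ell(Y)+\max_j|\langle a_j,x-Y\rangle|$. Therefore
$$
(W+\ell)^*(\theta)-W^*(\theta)+\ell(Y)\le\max_{j,\pm}\big\{W^*(\theta\pm a_j)-W^*(\theta)\mp\langle a_j,Y\rangle\big\}.
$$
Each expression in braces is nonnegative, since $Y=\nabla W^*(\theta)$. Bound the maximum by the sum and use convexity again. Almost surely, the right side is at most
$$
\sum_j\big\langle a_j,\nabla W^*(\theta+a_j)-\nabla W^*(\theta-a_j)\big\rangle.
$$

Let $d_j=G^{-1}a_j$. By Lemma 1(c) and (4),
$$
\|d_j\|\le\lambda p^{3/2}c_j(s_j+\rho)\le1,\qquad \omega(a_j)\le p^{3/2}c_js_j.
$$
A change of variables gives $\mathbf E\nabla W^*(\theta\pm a_j)=\mathbf E[Ye^{\|\xi\|-\|\xi\mp d_j\|}]$. The two exponential factors have mean one, so $Y$ may be replaced by $Y-\mu$ in their difference. They differ by at most $2\sinh\|d_j\|\le3\|d_j\|$. Hence the $j$th summand has expectation at most
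$$
3\|d_j\|\omega(a_j)\le3\lambda p^3c_j^2s_j(s_j+\rho).
$$

Finally, $(W^+)^*(\theta)\le(W+\ell)^*(\theta)+[\|\theta\|-\Lambda]_+$, because $\mathbb X$ has diameter at most $1$. By Lemma 1(c) and (11), the last term has expectation at most $1/(\rho N^2)\le1/N$. Evaluating the objective of (3) for $W^+$ at $G$ completes the proof. ∎

The function $b_\tau$ couples the sampled point to $Y$.

**Lemma 3.** *For every $\tau>0$, we have $\mathbf E(1+\|u_\tau(Y)\|)\le\kappa$, $\|b_\tau\|\le\frac12$, and*
$$
\big\|\mathbf E[(Y-\mu)b_\tau(Y)^\top]-4\sigma M\big\|\le\tau/4.\tag{12}
$$
*For $v\in\mathbb B^p$, the kernels $\mathcal K^{\rm o}_\tau(v,\cdot)$ and $\mathcal K^{\rm e}_\tau(v,\cdot)$ are $Cp^{5/2}$-Lipschitz functions of $u=u_\tau(y)$.*

**Proof.** Drop the subscript $\tau$. By (4), $\mathbf E\|u(Y)\|\le\sum_j\omega(e_j)/s_j\le p^{3/2}$, which gives the first claim. For any $a$, (4) and the Cauchy–Schwarz inequality give
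$$
\|MAa\|^2\le\big(\mathbf E|\langle a,u(Y)\rangle|\big)^2\le\kappa\,\mathbf E\frac{\langle a,u(Y)\rangle^2}{1+\|u(Y)\|}.
$$
Since $MA+\tau A=I$, it follows that
$$
a^\top\Gamma a\ge\frac{\|MAa\|^2+\|\tau Aa\|^2}\kappa\ge\frac{\|a\|^2}{2\kappa}.
$$
Thus $\|\Gamma^{-1}\|\le2\kappa$. Together with $\|MA\|\le1$ and $\|\psi\|\le1$, this gives $\|b\|\le\frac12$.

Using $\mathbf Eu(Y)=0$,
$$
\mathbf E[(Y-\mu)b(Y)^\top]=\frac1{8\kappa}A^{-1}(\Gamma-\tau^2A^2)\Gamma^{-1}AM=4\sigma M-\frac{\tau}{8\kappa}(\tau A)\Gamma^{-1}AM.
$$
As $\|\tau A\|\le1$, this proves (12).

The Jacobian of $\psi$ has norm at most $1/(1+\|u\|)$. So the Jacobian of $b$ in $u$ has norm at most $1/(4(1+\|u\|))$. Also $\|(p+2)vv^\top-q(v)I\|\le p+2$. By the product rule, both kernels have gradients in $u$ of norm at most $(p+2)/\sigma\le Cp^{5/2}$. ∎

In the next two lemmas, $f$ and $h$ are convex and $1$-Lipschitz on $\mathbb X$, with $0\le h\le1$. The errors $\nu^a=F^a-f(X^a)$ have mean zero given $(V,\iota)$. The variable $Y$ is independent of $V$, $\iota$ and the errors. Put
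$$
\delta=\tfrac12\big(f(X^1)+f(X^2)\big)-f(\mu)\in[0,1],\qquad J=\mathbf E\delta=\mathbf Ef(X^1)-f(\mu).
$$

**Lemma 4.** *For every $y\in\mathbb X$,*
$$
\mathbf E[\hat f(Y)-\hat f(y)]\ge\mathbf Ef(X^1)-f(y)+\tfrac12J-4\kappa\epsilon,\tag{13}
$$
$$
\mathbf E[\hat h(Y)-\hat h(y)]\ge\tfrac14\mathbf Eh(X^1)-\tfrac32h(y)-\tfrac1{4N}.\tag{14}
$$

**Proof.** We first treat any convex $1$-Lipschitz $\varphi$ and any continuous positive resolution $\tau(\cdot)$. Define $\hat\varphi$ by (7) with $\varphi$ in place of $h$. Write $X=X^1$, $q=q(V)$ and $\nabla\varphi=\nabla\varphi(X)$, which exists almost surely. Note that $\mathbf E[VV^\top]=I/(p+2)$, $\mathbf Eq=1$ and $\mathbf E[qV]=0$.

(i) *Curvature.* Let $\Delta=\mathbf E[q\langle\nabla\varphi,X-\mu\rangle]$ and $J_\varphi=\mathbf E\varphi(X)-\varphi(\mu)\ge0$. By convexity,
$$
d:=\varphi(\mu)-\varphi(X)+\langle\nabla\varphi,X-\mu\rangle\ge0 .
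$$
We have $\Delta=\mathbf E[qd]+(\mathbf E[q\varphi(X)]-\varphi(\mu))$. Both summands are nonnegative, the second by Jensen's inequality, so each is at most $\Delta$.

The field $q(v)v$ vanishes on the sphere and has divergence $(p+2)(q(v)-1)$. Integration by parts gives $\Delta=(p+2)(\mathbf E\varphi(X)-\mathbf E[q\varphi(X)])$. Consequently,
$$
\mathbf E[qd]\le\Delta,\qquad \mathbf E[q\varphi(X)]\le\mathbf E\varphi(X),\qquad J_\varphi\le\tfrac43\Delta.\tag{15}
$$

(ii) *Integration by parts.* Let $w_\tau(v,y)=1+\langle v,b_\tau(y)\rangle\in[\frac12,\frac32]$ and $\Phi_\tau(v)=q(v)w_\tau(v,y)u_\tau(y)/\sigma$. Direct differentiation gives $\mathcal K_\tau=-\operatorname{div}_v\Phi_\tau$. The field
$$
v\mapsto\int_0^{\varphi(\mu+\sigma Mv)}\Phi_{\tau(z)}(v)\,dz
$$
is Lipschitz and vanishes on the sphere, so its divergence has mean zero. Write $w_*$ and $u_*$ for the values at $\tau_*=\tau(\varphi(X))$. The chain rule then yields
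$$
\mathbf E\int_0^{\varphi(X)}\mathcal K_{\tau(z)}(V,y)\,dz=\mathbf E[qw_*\langle\nabla\varphi,Mu_*\rangle].
$$
Now $Mu_*=y-\mu-\tau_*u_*$ and $\|\nabla\varphi\|\le1$. Hence
$$
0\le\mathbf E[qw_*\langle\nabla\varphi,y-\mu\rangle]-\mathbf E\hat\varphi(y)\le3\mathbf E[q\tau_*\|u_*\|].\tag{16}
$$

(iii) *The two sides.* Convexity gives $\langle\nabla\varphi,y-\mu\rangle\le\varphi(y)-\varphi(\mu)+d$. Put $\bar w=\mathbf E[qw_*]\in[\frac12,\frac32]$. Then (15) and (16) imply
$$
\mathbf E\hat\varphi(y)\le\bar w(\varphi(y)-\varphi(\mu))+\tfrac32\Delta.
$$
Next, set $y=Y$ in (16) and average over $Y$ with $V$ fixed. By (12), the average of $w_*(Y-\mu)$ is within $\tau_*/4$ of $4(X-\mu)$. By Lemma 3, the average of $\|u_*\|$ is at most $\kappa$. Thus $\mathbf E\hat\varphi(Y)\ge4\Delta-4\kappa\mathbf E[q\tau_*]$. Since $\frac52\Delta\ge\frac32J_\varphi$ by (15),
$$
\mathbf E[\hat\varphi(Y)-\hat\varphi(y)]\ge\bar w(\varphi(\mu)-\varphi(y))+\tfrac32J_\varphi-4\kappa\mathbf E[q\tau_*].\tag{17}
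$$

(iv) *Conclusion.* For $\varphi=h$, the first two terms on the right of (17) sum to at least $\frac12\mathbf Eh(X)-\frac32h(y)$. By (15), $4\kappa\mathbf E[q\tau_*]\le\frac14(\mathbf Eh(X)+1/N)$. This proves (14).

For $\varphi=f$, take $\tau\equiv\epsilon$. Then $\bar w=1$, and the right side of (17) equals that of (13). It remains to check that (6) has the same mean as $\hat\varphi(y)$, namely $\mathbf E[f(X)\mathcal K_\epsilon(V,y)]-\frac32\epsilon\|u_\epsilon(y)\|$.

The errors $\nu^a$ contribute nothing to the mean. The kernel $\mathcal K^{\rm e}_\epsilon$ is even in $V$ and has mean zero, so the first term of (6) has mean $\mathbf E[f(X)\mathcal K^{\rm e}_\epsilon]$. Given $\iota$, reflection symmetry yields
$$
\mathbf E[(f(X^1)-f(X^4))\langle e_\iota,V\rangle]=2\mathbf E[f(X)\langle e_\iota,V\rangle].
$$
Averaging over $\iota$ shows that the second term of (6) has mean $\mathbf E[f(X)\mathcal K^{\rm o}_\epsilon]$. ∎

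**Lemma 5.** *Let $\nu=\sum_a|\nu^a|$ and $\bar h=h(X^1)+1/N$. The functions $\hat f$ and $\hat h$ satisfy the Lipschitz inequality of Lemma 2 with respective coefficients*
$$
\alpha_j=Cp^{7/2}\Big(1+\frac{\delta+\nu}{s_j+\epsilon}\Big),\qquad \beta_j=Cp^{5/2}\min\Big\{\frac{\bar h}{s_j},\,p^{3/2}\lambda\Big\}.
$$

**Proof.** We use Lemma 3 and the inequality
$$
\|u_\tau(y)-u_\tau(y')\|\le\sum_j\frac{|\langle e_j,y-y'\rangle|}{s_j+\tau}.
$$
The first term of (6) contributes at most $Cp^{5/2}(\delta+\nu)/(s_j+\epsilon)$. The second involves only $j=\iota$, and $|F^1-F^4|\le2\sigma s_\iota+\nu$. It therefore contributes at most $Cp^2+Cp^{7/2}\nu/(s_j+\epsilon)$. The third contributes at most $3/2$.

The integral in (7) contributes at most
$$
Cp^{5/2}\int_0^{h(X^1)}\frac{dz}{s_j+\tau(z)}\le Cp^{5/2}\min\Big\{\frac{\bar h}{s_j},\,16\kappa\log(N+1)\Big\},
$$
and $\log(N+1)\le\lambda$. The last term of (7) contributes at most $Cp\,\tau_*/(s_j+\tau_*)\le Cp\min\{\bar h/s_j,1\}$. ∎

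### B. The Proof of Theorem 1

We first analyze one copy of the learner.

**Lemma 6.** *Run Algorithm 1 for $N$ steps on fixed convex $1$-Lipschitz functions $f_k$ and $h_k$, with $0\le h_k\le1$. Suppose that, given the past and $(V,\iota)$, each error $\nu^a$ has mean zero, variance at most $\varsigma^2\le9$, and absolute value at most $5$. Let $z_1,\dots,z_N\in\mathbb X$ be fixed, put $z_{N+1}=z_N$, and suppose that*
$$
\sum_{k=1}^N\big(\|z_{k+1}-z_k\|+h_k(z_k)\big)\le\bar P.\tag{18}
$$
*Then*
$$
\mathbf E\sum_{k=1}^N\big(f_k(X_k^1)-f_k(z_k)\big)\le Cp^{12}\lambda^3\epsilon N,\qquad \mathbf E\sum_{k=1}^Nh_k(X_k^1)\le Cp^{12}\lambda^4(1+\bar P).
$$

**Proof.** (i) *Stability.* Let $\chi=\max\{1,\rho/\epsilon\}$, so that $(s_j+\rho)/(s_j+\epsilon)\le\chi$. We have $\eta\le\eta_0$, $1+\bar P\le N$ and $\rho(1+\bar P)\le2\bar P$. With (2), these give
$$
\eta\le\gamma\min\{1,\epsilon\},\qquad \eta\chi\le\gamma,\qquad \eta\chi\varsigma^2\le\max\Big\{9\eta,\frac{2\gamma\varsigma^2\bar P}{\epsilon^2N}\Big\}\le9\gamma\epsilon.\tag{19}
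$$
Fix a step $k$, and let $\mathbf E_k$ denote expectation given the past. Apply Lemma 2 to $\ell=\eta\hat f+\gamma\hat h$ with $c_j=\eta\alpha_j+\gamma\beta_j$. Its hypothesis holds for large $C_0$, because Lemma 5, $\delta+\nu\le21$ and (19) give
$$
\lambda p^{3/2}c_j(s_j+\rho)\le C\lambda^2p^{11/2}\gamma\le C/C_0.
$$
Bounding $\beta_j^2$ by the product of its two upper bounds, we obtain
$$
3\lambda p^3\sum_jc_j^2s_j(s_j+\rho)\le C\lambda p^{11}\eta^2\big(1+\chi(\delta^2+\nu^2)\big)+C\lambda^2p^{11}\gamma^2\bar h.
$$
Here $\mathbf E_k\delta^2\le J$ and $\mathbf E_k\nu^2\le16\varsigma^2$. By (19), for large $C_0$ the conditional expectation of the right side is at most
$$
\frac\eta8(\epsilon+J)+\frac\gamma8\Big(\mathbf E_kh_k(X_k^1)+\frac1N\Big).\tag{20}
$$

(ii) *Drift.* Define $\Psi_k=W(z_k)-\mathcal V(W)$ and $\Psi_k^+=W^+(z_{k+1})-\mathcal V(W^+)$. By Lemma 1(a), both are nonnegative, and $\Psi_k\le p\lambda$ when $W=0$. From (8),
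$$
W^+(z_{k+1})\le W(z_k)+\ell(z_k)+\Lambda\|z_{k+1}-z_k\|.
$$
Combine this with Lemma 2, Lemma 4 and (20). The surplus $\eta J/2$ from (13) absorbs the term $\eta J/8$ in (20). We obtain
$$
\eta\big(\mathbf E_kf_k(X_k^1)-f_k(z_k)-5\kappa\epsilon\big)+\frac\gamma8\mathbf E_kh_k(X_k^1)\le\Psi_k-\mathbf E_k\Psi_k^++\Lambda\big(\|z_{k+1}-z_k\|+h_k(z_k)\big)+\frac2N.\tag{21}
$$

(iii) *Summation.* Call the steps with $\eta=2^{-r}\eta_0$ epoch $r$, and let $r_N$ be the epoch of step $N$. Since $\eta$ is determined by the past, we may divide (21) by $\eta$, take expectations, and remove the conditioning.

Within an epoch, the differences $\Psi_k-\Psi_k^+$ telescope. So the terms on the right of (21), without conditioning, sum over the epoch to at most $p\lambda+\Lambda\bar P+2\le\Xi$. Every epoch before $r_N$ has total violation at least $Q$, and $\gamma Q/8=3\Xi$. Writing $\mathcal R$ for the first expectation in the lemma, we get
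$$
\mathcal R-5\kappa\epsilon N+\frac{3\Xi}{\eta_0}\mathbf E[2^{r_N}-1]\le\frac{2\Xi}{\eta_0}\mathbf E2^{r_N}.
$$
Equivalently,
$$
\mathcal R+\frac{\Xi}{\eta_0}\mathbf E2^{r_N}\le5\kappa\epsilon N+\frac{3\Xi}{\eta_0}.
$$
Since $\Xi/\eta_0=3p\lambda\epsilon N/\gamma$, the bound on $\mathcal R$ follows.

Also $\mathcal R\ge-N$ and $\epsilon\ge N^{-1/2}$, so $\mathbf E2^{r_N}\le4+\sqrt N$. Jensen's inequality gives $\mathbf E[r_N+1]\le C\lambda$. Each epoch has violation at most $Q+1$, which proves the second bound. ∎

We now prove Theorem 1.

**Proof.** If $1+\bar P>N$, then $T\le8D(1+P)$. The trivial bounds $\mathrm{Reg}_i\le T$ and $\mathrm{CCV}_i\le\sqrt nT$ then suffice. Otherwise $2\le N\le T/(D+1)$. After iteration $T$, extend all functions by zero and keep the benchmark constant. This changes neither metric.

(i) *Applying Lemma 6.* Condition on all the iterations $t_k$. Let $\mathcal B_k$ be block $k$, and put
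$$
f_k=\frac1D\sum_{t\in\mathcal B_k\setminus\{t_k\}}l_t,\qquad h_k=\frac{\|[c_{t_k}]_+\|}{\sqrt n}.
$$
These functions are convex and $1$-Lipschitz, and $0\le h_k\le1$.

If $n\ge4$, each class is a uniform sample without replacement. Its average loss at $X^a$ has mean $l_t(X^a)$ and variance at most $\zeta^2/n_a\le7\zeta^2/n$. If $n\le3$, the corresponding estimate is $4l_t(X^a)$ with probability $1/4$ and zero otherwise. It has the same mean, and variance at most $3\le9\zeta^2/n$. The $D$ labellings are independent. So $F^a$ is unbiased for $f_k(X^a)$, has variance at most $\varsigma^2$, and has error at most $5$.

Let $z_k$ be the benchmark at the first iteration of $\mathcal B_k$, and let $\pi_k$ be its path-length within that block. Since $c_{t_k}(y_{t_k})\le0$, we have $h_k(z_k)\le\pi_k$. For either parity, the sum in (18) is therefore at most $2P\le\bar P$. Lemma 6 applies to both copies, and we may average its conclusions over the $t_k$.

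(ii) *Returning to the agents.* Given the state of the learner, the labels, $t_k$ and $\iota$, the point $x_{i,t}$ either has the law of $X_k^1$ or equals its mean. Hence $\mathbf E\varphi(x_{i,t})\le\mathbf E\varphi(X_k^1)$ for $\varphi=l_t$ and $\varphi=\|[c_t]_+\|$, for every $t\in\mathcal B_k$. Moreover, $X_k^1$ is independent of the uniform iteration $t_k$. Thus
$$
\sum_{t\in\mathcal B_k}\mathbf E[l_t(x_{i,t})-l_t(y_t)]\le(D+1)\big(\mathbf E[f_k(X_k^1)-f_k(z_k)]+\pi_k\big),
$$
$$
\sum_{t\in\mathcal B_k}\mathbf E\|[c_t(x_{i,t})]_+\|\le(D+1)\sqrt n\,\mathbf Eh_k(X_k^1).
$$
Block $0$ adds at most $D+1$ to the regret and $(D+1)\sqrt n$ to the CCV. Summing over blocks and using $\lambda\le4(p+\log T)$ gives (10). It also gives
$$
\mathbf E[\mathrm{Reg}_i]\le(D+1)\big(1+P+Cp^{12}\lambda^3\epsilon N\big).
$$
Finally, $1+P\le\epsilon N$ and $\epsilon N\le C\sqrt{N(1+P)}+C(\varsigma^2P)^{1/3}N^{2/3}$. Substituting $N\le T/(D+1)$ and $\varsigma^2=9\zeta^2/(nD)$ gives (9). ∎

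### C. The Proof of Corollary 1

Complete the last stage with zero functions and a constant benchmark. Let $P_{(s)}$ be the path-length within stage $s$.

If $P_{(s)}\le2^{(s+1)g}$, Theorem 1 applies to that stage. Otherwise its regret is at most
$$
2^s\le2^{s(1-g)}P_{(s)}\le T^{1-g}P_{(s)}.
$$
The second case does not occur when $P_t\le t^g$ for all $t\le T$. Summing over the at most $1+\log_2T$ stages proves the regret bound. The remaining claims follow by summing (9) and (10) in the same way. ∎

### D. The Proof of Theorem 2

Call the iterations $kD+1,\dots,(k+1)D$ a period. No observation made in a period reaches another agent before that period ends. We draw instances at random before the algorithm starts, so a bound on the average holds for some fixed instance. Part (a) adapts constructions from [6], [20] and [21].

(a) It suffices to prove each of the three terms separately.

(i) *The first two terms.* Use one of the following instances, with independent uniform signs $\vartheta$.

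- Take $d=1$, and give every agent the loss $\vartheta x$, with a new sign at each iteration.
- Take $d=D$. Give agent $1$ the zero loss and all other agents the loss $\zeta\vartheta x$, with a new sign in each period.

The dispersion is at most $\zeta$. The global loss is $a\vartheta x$, with $a=1$ in the first case and $a\ge\zeta/2$ in the second. Agent $1$ acts independently of the current sign, so its expected loss is zero. In the first case the same holds for every agent.

Let $m=\lfloor P\rfloor+1$ and $L=\lfloor T/(dm)\rfloor\ge1$. Use $m$ segments of $L$ signs each, followed by zero losses. The benchmark plays the better endpoint of $\mathbb X$ in each segment, so $P_T\le m-1\le P$. Khintchine's inequality $\mathbf E|\sum_{k=1}^L\vartheta_k|\ge\sqrt{L/2}$ gives expected regret at least
$$
\tfrac12adm\sqrt{L/2}\ge c\,a\sqrt{dT(1+P)}.
$$

(ii) *The third term.* Assume $P,\zeta>0$, and put $L_0=(\zeta T/(\sqrt nP))^{2/3}$. If $L_0<1$, the third term is at most $P\le\sqrt{TP}$, and (i) suffices. Otherwise set $L=\lceil L_0\rceil$ and $\varepsilon=\zeta/\sqrt{20nL}$.

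In each segment of $L$ iterations, draw a new sign $\vartheta$ and let
$$
l_{i,t}(x)=\tfrac12|x-\vartheta\varepsilon|+\tfrac\zeta2Z_{i,t}.
$$
The $Z_{i,t}$ are independent with density $\phi(z)=\cos^2(\pi z/2)$ on $[-1,1]$. Assumption 1 holds and the dispersion is at most $\zeta$. The benchmark $y_t=\vartheta\varepsilon$ has path-length at most $2\varepsilon T/L\le P$.

Since $\|(\sqrt\phi)'\|_{L^2}^2=\pi^2/4$, the Hellinger affinity between $\phi$ and its translate by $z$ is at least $1-\pi^2z^2/8$. Changing the sign translates each rescaled observation by at most $2\varepsilon/\zeta$.

Condition on the algorithm's randomness and on earlier segments. Let $\mathbf P_\pm$ be the laws of the at most $nL$ observations in the segment under the two signs. Integrating out the observations in reverse order shows that their affinity is at least
$$
1-nL\,\frac{\pi^2\varepsilon^2}{2\zeta^2}\ge\frac34 .
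$$
By the Cauchy–Schwarz inequality, $\int\min\{d\mathbf P_+,d\mathbf P_-\}\ge\frac12(\frac34)^2>\frac14$. As $|x-\varepsilon|+|x+\varepsilon|\ge2\varepsilon$, every agent has expected regret at least $\varepsilon/8$ per iteration. The total is at least $c(\zeta^2P/n)^{1/3}T^{2/3}$.

(b) Agent $1$ always has the zero constraint function.

If $P<1$, use zero losses and give the other agents the constraint $\vartheta x+\frac14\le0$ throughout, for one random sign $\vartheta$. The point $-\vartheta/2$ is feasible. In the first period, agent $1$ acts independently of $\vartheta$, so $\mathbf E[\mathrm{CCV}_1]\ge\sqrt{n-1}\,D/4$.

If $P\ge1$, let $m=\lfloor P\rfloor$ and $L=\lfloor T/(Dm)\rfloor\ge2$. Use $m$ segments of $L$ periods each, followed by zero functions. Within the segments, all losses equal $-x$.

In each segment, draw $S$ uniformly from $[L]$. The constraint function of agents $2,\dots,n$ is $0$ before period $S$ and is $x$ from period $S$ onward. The origin is always feasible. The benchmark plays $\frac12$ before period $S$ and $0$ from then on, so $P_T\le m\le P$.

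Let $U=\mathbf E[\mathrm{CCV}_1]/\sqrt{n-1}$. The decisions of agent $1$ in period $s$ of a segment have the same law given $S=s$ as given $S>s$. Let $v_s$ be the expectation of $\sum_t[x_{1,t}]_+$ over that period, given $S\ge s$. Counting only the violations in period $S$ gives $\sum v_s\le LU$, where the sum runs over all periods of all segments.

Before period $S$, the regret per iteration is at least $\frac12-[x_{1,t}]_+$. From period $S$ onward it is at least $-[x_{1,t}]_+$. Since $\mathbf E[S-1]=(L-1)/2$ and $L\ge2$,
$$
\mathbf E[\mathrm{Reg}_1]\ge\frac{mD(L-1)}4-\sum v_s-U\ge(L+1)\Big(\frac{mD}{12}-U\Big).
$$
If $U\le mD/24$, this is at least $T/24$, because $mD(L+1)\ge T$. Otherwise $\mathbf E[\mathrm{CCV}_1]\ge\sqrt{n-1}\,mD/24\ge c\sqrt nD(1+P)$. ∎
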